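# An Inner-Approximation Method with Unit BigM and Optimal Convergence Rate for Mixed Integer Concave Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article corrects and strengthens the BigM and convergence theorems for the inner-approximation (IA) algorithm of Sinha, Das, Anand and Jayaswal. We show that both guarantees fail for a concave function of two variables. We then give an exact reformulation of the bilevel subproblem in which every BigM equals one, and a sampling rule that adds at most $n$ points per iteration, where $n$ is the number of variables in the concave function. The resulting algorithm evaluates only values of that function, needs no Lipschitz constant, and converges whenever the function is continuous. Under Lipschitz or Hölder continuity, it certifies an $\epsilon$-optimal solution in $O(\epsilon^{-n/2})$ iterations and evaluations. We prove that no algorithm, even a randomized one with access to supergradients, can improve this order of evaluations. A variant attains the same order for concave constraints.

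*Keywords:* Global Optimization, Concave Minimization, Mixed Integer Programming, BigM, Iteration Complexity

## 1. Introduction

Economies of scale lead to concave costs in many planning models, among them knapsack problems (Sun et al. 2005) and production-transportation problems (Kuno & Utsunomiya 2000, Nagai & Kuno 2005). These models often contain integer variables, and their costs may be nonsmooth or, like the square root, not even Lipschitz.

Classical exact methods use cuts (Tuy 1964), branching (Falk & Soland 1969) or successive underestimation (Falk & Hoffman 1976). Sinha et al. (2022) replace the concave function $\phi$ by the concave envelope $\hat\phi$ of sampled values, minimize the resulting model, and add the minimizer to the sample. The model is a bilevel program, which they solve through its Karush-Kuhn-Tucker (KKT) conditions. Their main result is an explicit BigM for these conditions, together with convergence to the global optimum. They give no rate and leave the BigM for concave constraints open. Das et al. (2023) extend the method to univariate inverse S-shaped costs. For general bilevel programs, verifying a BigM is hard (Kleinert et al. 2020), although a very large valid value can be computed from the data (Buchheim 2023).

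Rates are known in neighbouring settings. Convex bodies in $\mathbb R^{n+1}$ have polyhedral $\epsilon$-approximations of size $O(\epsilon^{-n/2})$ (Dudley 1974, Bronshteyn & Ivanov 1975), and Lotov et al. (2004) describe adaptive constructions from support functions. Sequential approximation of convex functions is studied by Rote (1992) and Siem et al. (2007) in one variable, and by Sonnevend (1983) in two. Grübel et al. (2022) bound the iterations of a mixed integer method for general Lipschitz nonlinearities, a class that requires order $\epsilon^{-n}$ evaluations (Nemirovski & Yudin 1983). The closest result is that of Pirani (2026), who proves an $O(\epsilon^{-d/2})$ bound for the difference-of-convex method of Pirani & Ulus (2025), with $d$ the number of curved directions of the convex component. That bound needs this component to be twice differentiable and uses its gradients, while the concave component stays inside every subproblem.

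Our starting point is that, contrary to Theorem 2 of Sinha et al. (2022), $\hat\phi$ does not inherit the Lipschitz constant of $\phi$ when $n\ge2$. As a result, the BigM of their Theorem 3 can produce a wrong answer (Appendix A). Even with exact subproblem solutions, their algorithm can fail to converge (Appendix B). Neither example concerns univariate terms approximated one at a time. We make three contributions.

1. We formulate the subproblem exactly with BigM equal to one and no additional binary variables, for objectives and constraints alike (Theorem 1).
2. We give a sampling rule under which the algorithm always converges, and does so in $O(\epsilon^{-n/2})$ iterations for Hölder continuous $\phi$ (Theorem 5). For fixed $n$, the number of evaluations is optimal, including its dependence on the ranges of the integer variables (Theorem 6). We know of no earlier method that attains this order in every dimension from values of a nonsmooth $\phi$ alone.
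3. We obtain the same order for concave constraints, at the cost of one continuous convex program per refinement (Theorem 7).

Section 2 develops the algorithm and its analysis. Sections 3 and 4 apply the bounds to knapsack and production-transportation problems, and Section 5 concludes. The appendices contain three examples.

## 2. Algorithm Description

After scaling the variable bounds, the problem is

$$v^*=\min\{f(x)+\phi(x):\ x\in X\},\qquad X\subseteq P=[0,1]^n. \tag{1}$$

Here $\phi$ is concave and continuous on $P$, $X$ is nonempty and compact, and $f$ is real-valued and lower semicontinuous on $X$. When $f$ is convex and $X$ is given by convex constraints and integrality, the lower bound programs below are convex mixed integer programs (MIPs). The proofs do not need this convexity. Variables that do not enter $\phi$ can therefore be absorbed into $f$ by partial minimization, and $n$ counts only the arguments of $\phi$. An integer variable $x_k$ takes $r_k\ge 2$ equally spaced values from $0$ to $1$. For a continuous variable we put $r_k=\infty$.

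By uniform continuity, there is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$, vanishing only at $0$, such that

$$|\phi(x)-\phi(y)|\le\omega(\|x-y\|_\infty),\qquad x,y\in P.$$

We call $\phi$ *$(H,\theta)$-Hölder* if one can take $\omega(s)=Hs^\theta$, where $0<\theta\le1$. A function with Euclidean Lipschitz constant $K$ in the original variables has $\theta=1$ and $H$ equal to $K$ times the diameter of the original box. Our algorithms never use $\omega$, $H$ or $\theta$.

Let $S=\{z^1,\dots,z^\tau\}\subset P$ contain the corners of $P$. The inner-approximation is

$$\hat\phi(x|S)=\max\Big\{\sum_j\mu_j\phi(z^j):\ \sum_j\mu_j=1,\ \sum_j\mu_jz^j=x,\ \mu\ge0\Big\}. \tag{2}$$

It is concave and polyhedral, satisfies $\min_P\phi\le\hat\phi\le\phi$, equals $\phi$ on $S$, and grows with $S$. Hence

$$\min\{f(x)+\hat\phi(x|S):\ x\in X\} \tag{3}$$

is a lower bound on $v^*$.

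By linear programming duality, each $x\in P$ has an affine function $a(z)=\alpha+\beta\cdot z$ with $a\ge\phi$ on $S$ and $a(x)=\hat\phi(x)$. We call it a *dual plane* at $x$. It satisfies $a\ge\hat\phi$ on $P$, and $a(z^j)=\phi(z^j)$ whenever an optimal $\mu$ has $\mu_j>0$.

The KKT formulation of Sinha et al. (2022) requires $a(z^j)-\phi(z^j)\le M_1$ for all $j$. By Appendix A, no constant depending only on $\phi$ and the box can play this role. We instead attach a multiplier $\lambda$ to the objective of (2) and normalize all multipliers, as in the Fritz John conditions. Pardalos & Rosen (1988) use a similar scaling for linear complementarity problems. Normalization alone would admit spurious solutions with $\lambda=0$ on the boundary of $P$. We exclude them by imposing dual feasibility only on the smallest face that contains the selected sample points.

Let $h_1,\dots,h_{2n}$ be the functions $z_k$ and $1-z_k$, and write $j\sim e$ if $h_e(z^j)>0$. Rescale the values $\phi(z^j)$ to numbers $\psi_j\in[0,1]$ by an increasing affine map. Consider the system

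$$\sum_j\mu_j=1,\qquad \sum_j\mu_jz^j=x,\qquad 0\le\mu_j\le u_j,\qquad u_j\in\{0,1\}, \tag{4}$$

$$u_j\le w_e\ \ (j\sim e),\qquad w_e\le\sum_{j:\,j\sim e}u_j,\qquad 0\le\pi_e\le w_e\le1, \tag{5}$$

$$\lambda\ge0,\qquad\lambda+\sum_e\pi_e=1,\qquad\gamma_j=\sum_e\pi_eh_e(z^j)-\lambda\psi_j, \tag{6}$$

$$-\sum_{e:\,j\sim e}(1-w_e)\ \le\ \gamma_j\ \le\ 1-u_j. \tag{7}$$

**Theorem 1.** *Let $x\in P$. A vector $\mu$ extends to a solution of (4)–(7) if and only if it is optimal in (2).*

*Proof.* Call $z^j$ selected if $u_j=1$. By (5), $w_e=1$ if some selected point has $h_e>0$, and $w_e=0$ otherwise. Thus the face
$$G=\{z\in P:\ h_e(z)=0\text{ whenever }w_e=0\}$$
contains every selected point. The lower bound in (7) is $0$ if $z^j\in G$, and at most $-1$ otherwise.

Suppose that (4)–(7) hold. Then $\gamma_j\ge0$ for $z^j\in G$, with equality at selected points. If $\lambda=0$, then some $\pi_e>0$, so $w_e=1$ and some selected $z^j$ has $h_e(z^j)>0$. This gives $\gamma_j>0$, a contradiction. Hence $\lambda>0$.

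Put $a=\lambda^{-1}\sum_e\pi_eh_e$. Since $x\in G$, every $\mu'$ feasible in (2) is supported on $G$. Therefore
$$\sum_j\mu'_j\psi_j\le\sum_j\mu'_ja(z^j)=a(x)=\sum_j\mu_j\psi_j,$$
and $\mu$ is optimal.

Conversely, let $\mu$ be optimal and select its support. This determines $u$ and $w$. Let $a$ be a dual plane at $x$ for the rescaled data $\psi$, with slope $\beta$. It is nonnegative at the corners, and hence on $P$. The identities
$$a(z)=\min_Pa+\sum_k\big(\beta_k^+z_k+\beta_k^-(1-z_k)\big),\qquad 1=z_1+(1-z_1)$$
show that $a=\sum_e\bar\pi_eh_e$ for some $\bar\pi\ge0$.

Set $\lambda=(1+\sum_ew_e\bar\pi_e)^{-1}$ and $\pi_e=\lambda w_e\bar\pi_e$, and define $\gamma$ by (6). Then (4)–(6) hold, and $|\gamma_j|\le1$ for all $j$. If $z^j\notin G$, then $u_j=0$ and (7) follows. If $z^j\in G$, then $\gamma_j=\lambda(a(z^j)-\psi_j)\ge0$, with equality at selected points, so (7) holds again. ∎

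Consequently, (3) is equivalent to the program

$$\textbf{Unit-}S:\qquad\min\Big\{f(x)+\sum_j\mu_j\phi(z^j):\ x\in X,\ (4)\text{–}(7)\Big\}.$$

The second ingredient is the choice of new sample points. For $z\in P$ and $s\ge0$, move every coordinate towards its nearer bound:

$$T_s(z)_k=\begin{cases}\max\{z_k-s,0\},&z_k\le1/2,\\ \min\{z_k+s,1\},&z_k>1/2.\end{cases}$$

With $d_k=\min\{z_k,1-z_k\}$, the *trail* of $z$ is the set of breakpoints of this path,
$$\mathcal T(z)=\{z,T_{d_1}(z),\dots,T_{d_n}(z)\}.$$
One of these points is a corner, so a trail contains at most $n$ other points.

**Algorithm 1** (IA algorithm with trails)

1. Let $S_1$ be the set of corners of $P$. Set $UB_0=+\infty$ and $c=1$.
2. Solve Unit-$S_c$. Let $x^c$ be an optimal point and $LB_c$ the optimal value.
3. Set $UB_c=\min\{UB_{c-1},\,f(x^c)+\phi(x^c)\}$.
4. If $UB_c-LB_c\le\epsilon$, return the best iterate.
5. Set $S_{c+1}=S_c\cup\mathcal T(x^c)$, increase $c$ by one, and go to Step 2.

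Trail points need not lie in $X$. For $n=1$, the sampling rule is that of the original IA algorithm.

### 2.1. The Sample Set

Call $S$ *complete* if it contains the corners and the trail of each of its points. Since $T_s\circ T_{s'}=T_{s+s'}$, the trail of any point of $\mathcal T(z)$ lies in $\mathcal T(z)$. Every $S_c$ is therefore complete.

**Theorem 2.** *If $S$ is complete, then for all $z\in S$ and $x,y\in P$,*

$$\hat\phi(y)\ge\phi(z)-5\,\omega(\|y-z\|_\infty), \tag{8}$$

$$|\hat\phi(x)-\hat\phi(y)|\le5\,\omega(\|x-y\|_1). \tag{9}$$

*Proof.* We first show that

$$\hat\phi(T_s(z))\ge\phi(z)-\omega(s)\qquad\text{for all }s\ge0. \tag{10}$$

At a breakpoint, $T_s(z)\in S$ and $\|T_s(z)-z\|_\infty\le s$, so (10) holds. Between consecutive breakpoints the path is affine. There the left side of (10) is concave in $s$ and the right side is convex, so the inequality persists. After the last breakpoint, the left side is constant and the right side is nonincreasing.

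To prove (8), put $s=\|y-z\|_\infty$, which we may assume is positive. Note that $\hat\phi\ge\phi(z)-\omega(1)$ on $P$. If $s\ge1/4$, then $\omega(1)\le4\omega(s)$ and (8) follows. Otherwise, define
$$z'=T_s(z),\qquad v=z'+\frac{y-z'}{4s}.$$
If $z_k\le1/2$, then $0\le z'_k\le1/2$ and $0\le y_k-z'_k\le2s$, so $v_k\in[0,1]$. The case $z_k>1/2$ is symmetric. Thus $v\in P$ and $y=(1-4s)z'+4sv$. Concavity, (10) and $s\,\omega(1)\le\omega(s)$ give
$$\hat\phi(y)\ge(1-4s)\big(\phi(z)-\omega(s)\big)+4s\big(\phi(z)-\omega(1)\big)\ge\phi(z)-5\omega(s).$$

To prove (9), let $\mu$ be optimal in (2) at $x$. Define $y^j\in P$ by
$$y^j_k=\begin{cases}z^j_k\,y_k/x_k,&y_k<x_k,\\ z^j_k,&y_k=x_k,\\ 1-(1-z^j_k)(1-y_k)/(1-x_k),&y_k>x_k.\end{cases}$$
Then $\sum_j\mu_jy^j=y$. For each $k$, the differences $y^j_k-z^j_k$ have a common sign, so $\sum_j\mu_j\|y^j-z^j\|_1=\|y-x\|_1$. By (8) and the concavity of $\hat\phi$ and $\omega$,
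$$\hat\phi(y)\ge\sum_j\mu_j\big(\phi(z^j)-5\omega(\|y^j-z^j\|_1)\big)\ge\hat\phi(x)-5\omega(\|y-x\|_1).$$
Exchanging $x$ and $y$ completes the proof. ∎

When $\theta=1$, every full-dimensional affine piece of $\hat\phi$ has $\|\beta\|_\infty\le5H$. Each $x\in P$ lies in such a piece, and the piece is a dual plane at $x$. Since $a-\phi$ vanishes at some sample point, it is at most $(5n+1)H$ at all of them. On complete sets, the original KKT formulation is therefore also valid, with $M_1=(5n+1)H$.

### 2.2. Convergence Results

Write $\hat\phi_c=\hat\phi(\cdot|S_c)$, and call iteration $c$ *open* if $UB_c-LB_c>\epsilon$. The analysis rests on an inequality between any two open iterations in which $f$ and $X$ do not appear.

**Theorem 3.** *If $j<c$ and iteration $c$ is open, then*

$$\big[\hat\phi_c(x^j)-\hat\phi_c(x^c)\big]+\big[\hat\phi_j(x^c)-\hat\phi_j(x^j)\big]>\epsilon. \tag{11}$$

*Proof.* Since $x^j\in S_c$,
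$$f(x^j)+\hat\phi_c(x^j)\ge UB_c>LB_c+\epsilon=f(x^c)+\hat\phi_c(x^c)+\epsilon.$$
Since $x^j$ is optimal at iteration $j$,
$$f(x^c)+\hat\phi_j(x^c)\ge f(x^j)+\hat\phi_j(x^j).$$
Adding the two inequalities gives (11). ∎

For dual planes at the two iterates, (11) implies

$$(\beta^c-\beta^j)\cdot(x^j-x^c)>\epsilon. \tag{12}$$

To count pairs separated in this way, we merge position and slope into one parameter, following Minty (1962) and Dudley (1974). Consider scalar pairs $(x,\beta)$ with $x$ in a fixed interval of length $\ell$ and $\ell|\beta|\le b$. The number $p=x/\ell-\ell\beta/(2b)$ lies in a fixed interval of length $2$. Cut that interval into $q$ equal *bins*. By $4UV\le(U+V)^2$, two pairs in the same bin satisfy

$$(\beta-\beta')(x'-x)\le\frac b2\,(p'-p)^2\le\frac{2b}{q^2}. \tag{13}$$

Without Lipschitz continuity, slopes may be unbounded near the boundary, so we use a graded partition. Fix an integer $L\ge2$ and cut $[0,1]$ at $2^{-l}$ and $1-2^{-l}$ for $l=1,\dots,L$. Assign each cut point to one adjacent interval. This gives two *end intervals* of length $2^{-L}$ and, for each $l=2,\dots,L$, two intervals of *level* $l$. An interval of level $l$ has length $2^{-l}$ and lies at distance $2^{-l}$ from $\{0,1\}$. Let $J_l(x)$ be the set of coordinates of $x$ that lie in intervals of level $l$, and let $J(x)=\bigcup_lJ_l(x)$.

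Suppose that a function $h$ satisfies $|h(y)-h(y')|\le\Omega(\|y-y'\|_\infty)$ and $h(y)\le h(x)+\beta\cdot(y-x)+\xi$ on $P$, with $\Omega$ nondecreasing. Moving each coordinate $k\in J_l(x)$ by $2^{-l}$ against the sign of $\beta_k$ gives a point of $P$. Hence

$$2^{-l}\sum_{k\in J_l(x)}|\beta_k|\le\Omega_l,\qquad l=2,\dots,L, \tag{14}$$

holds with $\Omega_l=\Omega(2^{-l})+\xi$.

**Theorem 4.** *Let $\eta,\Omega_2,\dots,\Omega_L$ be positive, and put*
$$A=\sum_{l=2}^L\Omega_l^{1/3},\qquad Q=8L+16A^{3/2}\eta^{-1/2}.$$
*Consider a family of pairs $(x,\beta)\in P\times\mathbb R^n$ that satisfy (14) and in which $x_k$ takes at most $r_k$ values. The family splits into at most $\prod_k\min\{r_k,Q\}$ classes with the following property. For any two pairs in one class, $x_k$ and $x'_k$ lie in the same interval for every $k$, and*
$$\sum_{k\in J(x)}(\beta_k-\beta'_k)(x'_k-x_k)\le\eta.$$

*Proof.* A class consists of the pairs that share all the labels below. Label each coordinate with $r_k\le Q$ by the value $x_k$. These coordinates contribute zero to the sum.

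Label each remaining coordinate by its interval, and let $n_l$ of them have level $l$. For such a coordinate of level $l$, also record
$$m_k=\lfloor n_l2^{-l}|\beta_k|/\Omega_l\rfloor+1.$$
By (14), these $n_l$ positive integers sum to at most $2n_l$. They therefore have at most $\binom{2n_l}{n_l}\le4^{n_l}$ joint values. The numbers $b_k=m_k\Omega_l/n_l$ satisfy $2^{-l}|\beta_k|\le b_k$ and sum to at most $2\Omega_l$.

Finally, record the bin of $(x_k,\beta_k)$ for $\ell=2^{-l}$, $b=b_k$ and $q=q_l=\lceil2\Omega_l^{1/3}\sqrt{A/\eta}\,\rceil$. By (13), the sum in the statement is at most
$$\sum_l\frac{4\Omega_l}{q_l^2}\le\sum_l\frac{\eta\,\Omega_l^{1/3}}{A}=\eta.$$

If $n'$ coordinates have $r_k>Q$, summing $\prod_l(4q_l)^{n_l}$ over their interval assignments bounds the number of their joint labels by $(2+8\sum_lq_l)^{n'}\le Q^{n'}$. ∎

We can now prove the main result. Let $N$ be the number of open iterations. Algorithm 1 then solves $N+1$ MIPs and evaluates $\phi$ at most $2^n+nN+1$ times.

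**Theorem 5.** *Let $\epsilon>0$.*

*(i) For every continuous concave $\phi$, Algorithm 1 stops and returns a feasible point of value at most $v^*+\epsilon$.*

*(ii) If $\phi$ is $(H,\theta)$-Hölder and $\Gamma=\theta^{-1}+\log_2n$, then*
$$N\le\prod_{k=1}^n\min\Big\{r_k,\ 620\,\Gamma^{3/2}\sqrt{H/\epsilon}\Big\}.$$

*(iii) If $\theta=1$, then also*
$$N\le\prod_{k=1}^n\min\Big\{r_k,\ \big\lceil\sqrt{10nH/\epsilon}\,\big\rceil\Big\}.$$

*Proof.* (i) The values of $\hat\phi_c$ lie in an interval of length $\omega(1)$. Together with (9), this shows that every $\hat\phi_c$ has the modulus $\Omega(s)=5\omega(\min\{1,ns\})$ in the maximum norm. Choose $L\ge2$ with $\Omega(2^{-L})\le\epsilon/4$. Let $\beta^c$ be the slope of a dual plane of $\hat\phi_c$ at $x^c$. The pairs $(x^c,\beta^c)$ satisfy (14) with $\Omega_l=\Omega(2^{-l})$. Apply Theorem 4 with $\eta=\epsilon/2$.

Suppose that two open iterations $j<c$ fall in one class, and write $J=J(x^j)=J(x^c)$. Let $\tilde x$ agree with $x^j$ on $J$ and with $x^c$ elsewhere. Then $\|\tilde x-x^j\|_\infty\le2^{-L}$, so
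$$\hat\phi_c(x^j)-\hat\phi_c(x^c)\le\frac\epsilon4+\hat\phi_c(\tilde x)-\hat\phi_c(x^c)\le\frac\epsilon4+\sum_{k\in J}\beta^c_k(x^j_k-x^c_k).$$
The same bound holds with $j$ and $c$ exchanged. The left side of (11) is then at most $\epsilon/2+\eta=\epsilon$, contradicting Theorem 3. Hence
$$N\le\prod_k\min\{r_k,Q\}<\infty.$$
At termination, $UB_c\le LB_c+\epsilon\le v^*+\epsilon$.

(ii) If $\epsilon\ge H$, then $\phi-\hat\phi_1\le\epsilon$ and $N=0$. Otherwise put $\rho=\sqrt{H/\epsilon}>1$ and take
$$L=\lceil\log_2n+\theta^{-1}\log_2(20\rho^2)\rceil.$$
Then $\Omega(2^{-L})\le\epsilon/4$. Since $\log_2(48\rho^2)\le6\rho$ for $\rho\ge1$, we have $L\le6\Gamma\rho$. Moreover,
$$A\le(5H)^{1/3}\int_0^\infty\min\{1,(n2^{-t})^{\theta/3}\}\,dt=(5H)^{1/3}\Big(\log_2n+\frac{3}{\theta\ln2}\Big)\le5\Gamma(5H)^{1/3}.$$
Thus $Q\le48\Gamma\rho+400\sqrt2\,\Gamma^{3/2}\rho\le620\,\Gamma^{3/2}\rho$.

(iii) Choose dual planes with $\|\beta^c\|_\infty\le5H$, as in Section 2.1, and put $q=\lceil\sqrt{10nH/\epsilon}\,\rceil$. Label coordinate $k$ by $x_k$ if $r_k\le q$, and otherwise by its bin for $\ell=1$ and $b=5H$. By (13), two open iterations with equal labels would satisfy
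$$(\beta^c-\beta^j)\cdot(x^j-x^c)\le10nH/q^2\le\epsilon,$$
contradicting (12). ∎

The iterates do not depend on $\epsilon$, so part (i) shows that both bounds converge to $v^*$. Under the assumptions of Sinha et al. (2022), part (iii) gives
$$UB_c-LB_c\le\frac{10nH}{(c^{1/n}-1)^2},\qquad c\ge2.$$

For the lower bound, we let an algorithm know $f$ and $X$ completely and ask two kinds of queries about $\phi$. A *point query* returns the value and all supergradients at a point of $P$. A *slope query* takes a vector $\beta$ and returns a maximizer of $\phi(z)-\beta\cdot z$ over $P$, with the same information at that maximizer. The proof uses the standard device of hiding a small perturbation (Nemirovski & Yudin 1983).

**Theorem 6.** *Fix $H,\epsilon>0$, and let $X$ be $P$ with only the integrality restrictions. There is a convex quadratic $f$ with the following property. Suppose a randomized algorithm makes at most $R$ queries and finds an $\epsilon$-optimal point with probability at least $1/2$ for every strictly concave $(H,1)$-Hölder $\phi$. Then*
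$$R+1\ge\frac{1}{2\cdot32^{n}}\prod_{k=1}^n\min\big\{r_k,\sqrt{H/\epsilon}\big\}.$$

*Proof.* Put $\phi_0(x)=-\frac Hn\sum_k(x_k-\frac12)^2$ and $f=-\phi_0$. For $v\in X$, let
$$\phi_v(x)=\phi_0(x)+\min\Big\{0,\ \frac H{2n}\|x-v\|_2^2-2\epsilon\Big\}.$$
This is the minimum of two strictly concave quadratics, with partial derivatives $\frac Hn(1-2x_k)$ and $\frac Hn(1-x_k-v_k)$. Hence $\phi_0$ and $\phi_v$ are strictly concave and $(H,1)$-Hölder. They agree outside the closed ball
$$B_v=\{x:\|x-v\|_2^2\le4n\epsilon/H\},$$
and every $\epsilon$-optimal point for $\phi_v$ lies in $B_v$.

Let $\sigma=4\sqrt{\epsilon/H}$. For each $k$, choose a set $V_k$ of equally spaced admissible values with spacing at least $\sigma$. Take all values if their spacing is already at least $\sigma$, and otherwise take a maximal progression from $0$ with spacing in $[\sigma,2\sigma)$. Then
$$|V_k|\ge\min\{r_k,1/(2\sigma)\}\ge\tfrac18\min\{r_k,\sqrt{H/\epsilon}\}.$$
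Put $V=\prod_kV_k$. For any $x$, comparing each sum below with an integral gives
$$\#\{v\in V:x\in B_v\}\le e^{n/4}\prod_k\sum_{t\in V_k}e^{-(t-x_k)^2/\sigma^2}\le\big(e^{1/4}(1+\sqrt\pi)\big)^n\le4^n.$$

Fix the random choices and run the algorithm on $\phi_0$. List the points queried, the maximizers returned and the output, at most $R+1$ points in all. If $B_v$ contains none of them, every answer is the same for $\phi_v$. For slope queries, this holds because $\phi_v\le\phi_0$, with equality at the unique maximizer for $\phi_0$. The algorithm then gives the same output on $\phi_v$ and fails.

It therefore succeeds for at most $(R+1)4^n$ choices of $v\in V$. Taking expectations gives $(R+1)4^n\ge|V|/2$. ∎

On $P$, an $(H,1)$-Hölder function is $(H,\theta)$-Hölder for every $\theta\le1$. For fixed $n$ and $\theta$, Theorems 5 and 6 thus show that the number of evaluations made by Algorithm 1 is optimal up to a constant factor, uniformly in $H$, $\epsilon\le H$ and $r_1,\dots,r_n$.

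### 2.3. Concavity in Constraints

We now allow finitely many concave terms in the objective and the constraints:

$$\min_{x\in X}\ f(x)+\sum_{t\in\mathcal I_0}\phi_t(x)\quad\text{subject to}\quad g_i(x)+\sum_{t\in\mathcal I_i}\phi_t(x)\le0,\quad i=1,\dots,I. \tag{15}$$

The $g_i$ are lower semicontinuous. Each $\phi_t$ is continuous and concave, depends on $n_t$ of the variables, and has its own sample set in $[0,1]^{n_t}$. Choose tolerances $\epsilon_t>0$ with $\sum_{t\in\mathcal I_i}\epsilon_t\le\epsilon$ for $i=0,\dots,I$.

Sampling at the iterate is too slow here, even for $n=1$ (Appendix C). We sample instead where the dual plane is most violated. This is column generation for (2), and in one variable it is the chord rule analysed by Rote (1992).

**Algorithm 2** (IA algorithm for concave constraints)

1. Start each sample set with the corners of its cube.
2. Replace each $\phi_t$ in (15) by $\hat\phi_t$, using one copy of (4)–(7) per term, and solve this relaxation. If it is infeasible, report that (15) is infeasible. Otherwise let $x$ be optimal.
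3. If $\phi_t(x)-\hat\phi_t(x)\le\epsilon_t$ for all $t$, return $x$.
4. *Refine* each term that fails this test. Take a dual plane $a$ at $x$, find $z$ maximizing the concave function $\phi_t-a$ over $[0,1]^{n_t}$ to within $\epsilon_t/8$, and add $\mathcal T(z)$ to the sample. Go to Step 2.

**Theorem 7.** *Algorithm 2 stops. It either correctly reports infeasibility, or returns $x\in X$ that violates each constraint by at most $\epsilon$ and whose objective value exceeds the optimum of (15) by at most $\epsilon$. If $\phi_t$ is $(H_t,\theta_t)$-Hölder, it is refined at most*
$$N_t=\Big(720\,\theta_t^{-3/2}\sqrt{H_t/\epsilon_t}\Big)^{n_t}$$
*times. If all terms are Hölder, at most $1+\sum_tN_t$ MIPs are solved.*

*Proof.* The claims about the output follow from Theorem 1, from $\hat\phi_t\le\phi_t$, and from the choice of tolerances. It remains to count the refinements of one term, whose index we drop. In particular, $\epsilon$ now stands for $\epsilon_t$.

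Put $\xi=\epsilon/8$. Let $a_c$, $\beta^c$ and $z^c$ be the plane, its slope and the new point at the $c$-th refinement. Step 4 gives

$$\phi(z^c)-a_c(z^c)>\epsilon-\xi,\qquad\phi(y)\le\phi(z^c)+\beta^c\cdot(y-z^c)+\xi\quad\text{for all }y. \tag{16}$$

Choose $L\ge2$ so that $\delta=2^{-L}$ satisfies $\omega(\delta)\le\epsilon/24$. By (16), the pairs $(z^c,\beta^c)$ satisfy (14) with $\Omega_l=\omega(2^{-l})+\xi$. Apply Theorem 4 with $\eta=\epsilon/2$ and all $r_k=\infty$.

Suppose that refinements $j<c$ fall in one class, with common set $J$. Let $\tilde z$ agree with $z^j$ on $J$ and with $z^c$ elsewhere. The sample at refinement $c$ is complete and contains $z^j$, so (8) gives $a_c(\tilde z)\ge\phi(z^j)-5\omega(\delta)$. With the first inequality of (16),
$$\sum_{k\in J}\beta^c_k(z^j_k-z^c_k)=a_c(\tilde z)-a_c(z^c)>\phi(z^j)-\phi(z^c)+\epsilon-\xi-5\omega(\delta).$$
Next apply the second inequality of (16), for refinement $j$, at the point that agrees with $z^c$ on $J$ and with $z^j$ elsewhere. This gives
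$$\sum_{k\in J}\beta^j_k(z^c_k-z^j_k)\ge\phi(z^c)-\phi(z^j)-\xi-\omega(\delta).$$
The sum of the two left sides exceeds $\epsilon-2\xi-6\omega(\delta)\ge\eta$, contradicting Theorem 4. There are thus at most $Q^{n_t}$ refinements.

In the Hölder case there is no refinement if $\epsilon\ge H$. Otherwise put $\rho=\sqrt{H/\epsilon}$ and take $L=\lceil\theta^{-1}\log_2(24\rho^2)\rceil\le6\rho/\theta$. Then $\epsilon/48\le\omega(\delta)\le\epsilon/24$, so $\Omega_l\le7H2^{-l\theta}$ for $l\le L$. It follows that $A\le5(7H)^{1/3}/\theta$ and
$$Q\le48\rho/\theta+16\sqrt{1750}\,\theta^{-3/2}\rho\le720\,\theta^{-3/2}\rho.\qquad∎$$

On problem (1), each iteration of Algorithm 2 uses at most one slope query and $n+1$ point queries. For continuous variables, fixed $\theta$ and $\epsilon\le H$, Theorems 6 and 7 therefore match up to a factor $C^n$ with $C$ independent of the dimension.

## 3. Concave Knapsack Problem

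The separable concave knapsack problem (Sun et al. 2005) minimizes $\sum_{j=1}^n\phi_j(x_j)$ over integers $l_j\le x_j\le u_j$ under linear constraints. Suppose that $\phi_j$ has Lipschitz constant $K_j$, and treat each cost as a separate term with tolerance $\epsilon/n$. By Theorem 7, Algorithm 2 starts from $2n$ sample values and returns a feasible $\epsilon$-optimal point after at most
$$1+720\sum_{j=1}^n\sqrt{nK_j(u_j-l_j)/\epsilon}$$
mixed integer linear programs. This number is polynomial in $n$ and does not depend on the number of knapsack constraints.

## 4. Production-Transportation Problem

In the model of Kuno & Utsunomiya (2000), each of $m$ sources produces $y_i\in[0,\bar y_i]$ at cost $\kappa_i\sqrt{y_i}$, and shipping costs are linear. The production costs have no finite Lipschitz constant, so they fall outside the hypotheses of Sinha et al. (2022). After scaling, they are Hölder with $H_i=\kappa_i\sqrt{\bar y_i}$ and $\theta=1/2$. Theorem 7, with tolerances $\epsilon/m$, bounds the number of mixed integer linear programs by
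$$1+2040\sum_{i=1}^m\sqrt{mH_i/\epsilon}.$$
The bound holds for single and multiple sourcing and for any number of destinations. For an inseparable concave production cost (Nagai & Kuno 2005) that is Hölder continuous, Theorem 5 gives $O(\epsilon^{-m/2})$ iterations for fixed $m$, using cost evaluations alone.

## 5. Conclusions

Normalizing the multipliers on the active face makes the inner-approximation subproblem exact with unit BigM. Adding the trail of each iterate makes the method convergent, with an optimal order of function evaluations, and a variant extends the rate to concave constraints.

Our bounds count MIPs and queries, not the work inside a MIP solver, and we report no computational experiments. Theorem 1 assumes exact arithmetic, and $\lambda$ can be small on badly conditioned samples. The convergence results start each term from the corners of its box, which is practical when each term involves few variables. We leave open whether the order $\epsilon^{-n/2}$ can be reached for concave constraints when all function evaluations, including those in Step 4 of Algorithm 2, are counted.

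## Appendix A. Illustrative Example for an Invalid BigM

Take $\phi(x)=2-x_1^2-x_2^2$ on $[-1,1]^2$. The BigM of Sinha et al. (2022) is the Lipschitz constant times the diameter, plus the range of $\phi$. Here it equals $10$. Fix any $M_1\ge10$ and any $0<\delta<2/M_1$. Let $f(x)=1+x_1/4$, and let $X$ be the segment from $p=(0,-1+\delta)$ to $q=(1/2,-1)$. Run the original IA algorithm from the four corners.

*Iteration 1.* Here $\hat\phi\equiv0$, so $p$ is chosen and added to the sample. Note that $\phi(p)>1$.

*Iteration 2.* The plane $\phi(p)(z_2+1)/\delta$ dominates $\phi$ on the sample, with equality at $p$ and $(\pm1,-1)$. It therefore equals $\hat\phi$ on the triangle with these vertices, where the slope of $\hat\phi$ exceeds $1/\delta$.

Every $x\in X\setminus\{p\}$ lies in this triangle and has positive optimal weights on both corners. Any dual plane at $x$ must then have the form $\beta_2(z_2+1)$, with $\beta_2\delta\ge\phi(p)>1$. Its slack at $(1,1)$ is $2\beta_2>M_1$, so the BigM model excludes $x$. The point $p$ remains feasible, because the tangent plane at $p$ has slacks $\|z^j-p\|_2^2<5$.

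The algorithm stops at $p$ with $LB=UB=1+\phi(p)>2$. However, $f(q)+\phi(q)=15/8$.

## Appendix B. Illustrative Example for Non-Convergence

Keep the box and the function $\phi$ of Appendix A. Let $f(x)=2+x_1+x_2$ and let $X$ be the unit disc, so that $v^*=3-\sqrt2$. Start from the corners, solve (3) exactly, and add only the minimizer at each iteration.

The only feasible point on the bottom edge is $\bar x=(0,-1)$. As long as $\bar x$ has not been sampled, $\hat\phi_c$ vanishes on that edge, and $f(\bar x)+\hat\phi_c(\bar x)=1$. Being polyhedral, $\hat\phi_c$ has some finite Lipschitz constant $K_c$. The feasible point $x(s)=(-s,-\sqrt{1-s^2})$ lies within $s^2$ of the edge, so
$$f(x(s))+\hat\phi_c(x(s))\le1-s+(1+K_c)s^2<1$$
for small $s>0$. Thus $\bar x$ is not chosen at iteration $c$. By induction it is never sampled, and $v^*-LB_c>2-\sqrt2$ for every $c$.

## Appendix C. Illustrative Example for Slow Progress with a Concave Constraint

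Let $\epsilon\le1/8$. Minimize $x\in[0,1]$ subject to $g(x)+\phi(x)\le0$, where $g(x)=x^2+2\epsilon$ and $\phi(x)=-x^2$. Every point violates the constraint by $2\epsilon$. Between consecutive sample points $z<z'$, the relaxed constraint reads $(x-z)(z'-x)\ge2\epsilon$.

Start from $\{0,1\}$, sample only the iterates, and put $x^0=0$. The relaxed feasible sets shrink, so the iterates increase. The point $x^{c-1}+4\epsilon$ is feasible for the relaxation at iteration $c$ whenever it is at most $1/2$. By induction, the relaxation is feasible and $x^c\le4c\epsilon$ for all $c\le1/(8\epsilon)$. Detecting infeasibility therefore takes more than $\lfloor1/(8\epsilon)\rfloor$ iterations, whereas Algorithm 2 needs $O(\epsilon^{-1/2})$.
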